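# Computing Metric Cycle Covers with Restricted Lengths within a Universal Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L$-cycle cover of a graph is a spanning set of node-disjoint cycles whose lengths all belong to $L$. Min-$L$-UCC is the problem of finding a lightest such cover in a complete undirected graph whose weights satisfy the triangle inequality. The best known approximation ratio grows with the Frobenius number of $L$, and Manthey conjectured that one constant suffices for all $L$.

We prove this conjecture. For every fixed $L$, there is a deterministic polynomial time factor 24 approximation algorithm for Min-$L$-UCC. The degree of the polynomial does not depend on $L$.

The result follows from a theorem on constrained forests. Suppose that every component of a forest must belong to a given family of node sets, which contains the whole node set and is closed under disjoint unions. We show that a factor $\beta$ approximation for repairing a *single* infeasible component yields a factor $6+3\beta$ approximation for the whole problem. This also gives a factor 12 approximation for generalized point-to-point connection with polynomially bounded charges, where the best ratio known to us was logarithmic.

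## 1 Introduction

Let $L\subseteq\{2,3,4,\dots\}$ be nonempty. An *$L$-cycle cover* of a graph is a collection of simple cycles, each with its length in $L$, that contains every node exactly once. In an undirected graph, a cycle of length two means an edge taken twice.

Given a complete graph on $n$ nodes with nonnegative integer weights that satisfy the triangle inequality, we want an $L$-cycle cover of minimum weight. The problem is called Min-$L$-UCC for undirected graphs and Min-$L$-DCC for directed graphs. Let $\langle L\rangle$ be the set of all sums of elements of $L$, with repetitions and the empty sum allowed. A cover exists if and only if $n\in\langle L\rangle$, and we always assume this.

Up to a constant factor, Min-$L$-UCC asks for a lightest spanning forest whose component sizes lie in $\langle L\rangle$. This suggests a more general problem. Call a family $\mathcal F$ of subsets of a node set $V$ *additive* if $\emptyset,V\in\mathcal F$ and the union of two disjoint members is again a member. The members of $\mathcal F$ are the *feasible* sets. A multiset of edges is feasible if all its connected components, including isolated nodes, have feasible node sets. Min-$\mathcal F$-Forest is the problem of finding a feasible forest of minimum weight.

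Our main contribution is an approximation algorithm for this problem. It shows that, up to a constant factor, the only difficulty is to repair one infeasible component when all others are feasible.

### 1.1 Previous results

Bläser and Siebert [4] study $L=\{k,k+1,\dots\}$ with weights one and two. They obtain ratios $7/6$ for undirected and $4/3$ for directed graphs, both independent of $k$. Deciding whether a simple undirected graph has an $L$-cycle cover is NP-complete as soon as some length of at least five is forbidden and some length of at least three is allowed (Hell, Kirkpatrick, Kratochvíl, and Kříž [13]). Manthey [15] proves APX-hardness of the optimization problems for almost all $L$.

For metric weights, Goemans and Williamson [8, 9] give ratios independent of $k$ for $L=\{k\}$ and $L=\{k,k+1,\dots\}$. Manthey [16] treats arbitrary $L$. His ratio for Min-$L$-UCC is linear in the Frobenius number of $L/\gcd(L)$, so it is of order $k^2$ already for $L=\{k,k+1\}$. He shows that some sets $L$ admit no ratio below two, and he conjectures that a single ratio can be achieved for all $L$. For Min-$L$-DCC, he obtains ratio $O(n)$ with a constant depending on $L$, and he shows that $o(n)$ is impossible for some $L$.

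The primal-dual method of Agrawal, Klein, and Ravi [1] and Goemans and Williamson [8] approximates Min-$\mathcal F$-Forest within a factor of two if $\mathcal F$ is also closed under complements. The same factor holds if the nonempty feasible sets are closed under supersets [9].

These analyses use the relaxation that asks for one unit of edges leaving every infeasible set. For additive families, this relaxation has an unbounded gap. Take a star with $2k$ leaves and unit weights, and call a set feasible if it avoids the center or contains at least $k$ leaves. The optimum is $k$, while the value $1/k$ on every edge gives a fractional solution of weight two.

Another additive family arises in *generalized point-to-point connection*. Here the nodes carry integer charges, and every component must have nonnegative total charge. Hajiaghayi, Khandekar, Kortsarz, and Nutov [12] give a logarithmic approximation. Friggstad, Salavatipour, and Sun [6] obtain constant ratios in special cases, such as a constant number of negative nodes. We know of no earlier constant ratio for an unbounded number of negative nodes in general weighted graphs.

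With one negative node, this is the *quota problem*: given a root, nonnegative integer prizes on the nodes, and a quota, find a lightest tree that contains the root and collects at least the quota. For polynomially bounded prizes, it has a polynomial time factor 2 approximation. This follows from Garg's algorithm for $k$-MST [7] and the reduction of Johnson, Minkoff, and Phillips [14].

### 1.2 Our results

For every additive family, we turn a factor $\beta$ approximation algorithm for the *completion problem*, in which at most one component is infeasible, into a factor $6+3\beta$ approximation algorithm for Min-$\mathcal F$-Forest (Theorem 1). The reduction is deterministic and runs in polynomial time.

For every fixed $L$, we obtain a factor 24 approximation for Min-$L$-UCC (Theorem 2), which proves Manthey's conjecture. The set $L$ enters the running time only through a constant factor. For Min-$L$-DCC with fixed $L$, we obtain ratio $12n$ (Corollary 1).

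Two further algorithms for undirected metric graphs run in polynomial time when the restrictions are part of the input. The first has ratio $12+24r$ if $\langle L\rangle$ has $r$ generators (Theorem 3). The second has ratio 18 if every node prescribes its own minimum cycle length (Theorem 4).

Finally, we obtain ratio 12 for generalized point-to-point connection with polynomially bounded charges (Theorem 5).

Our algorithm grows and prunes clusters as in [1, 8]. A cluster saves up for its own repair, much as it saves up for a penalty in the prize-collecting algorithm of [8]. Letting clusters grow longer than necessary is known from work on Steiner forests [11, 2]. Running a rounding procedure inside the ellipsoid method goes back to Carr, Fleischer, Leung, and Phillips [5]. The new ingredient is the inequality of Lemma 4, which prevents nested repairs from being charged to the same part of an optimal solution.

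## 2 An approximation algorithm for constrained forests

The input is a connected graph $G=(V,E)$ with $n\ge2$ nodes and nonnegative integer edge weights $w$. Let $\mathcal F$ be an additive family on $V$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a multiset $H$ of edges, let $H[S]$ consist of those with both ends in $S$. For a vector $x\in\mathbb R^E$, we write $x(\delta(S))=\sum_{e\in\delta(S)}x_e$.

An instance of the *completion problem* is a set $S\subseteq V$ that induces a connected subgraph, together with a partition of $S$ into *blocks*. One block is the *root*, and all other blocks are feasible. An edge set $A\subseteq E[S]$ *reaches* a block if, after contracting every block, $A$ connects that block to the root. The root itself is always reached. We call $A$ a *completion* if the union of the reached blocks is feasible.

We assume a subroutine that returns a completion of at most $\beta$ times the minimum weight, or correctly reports that none exists. Here $\beta\ge1$ is a given rational number. The algorithm accesses $\mathcal F$ only through this subroutine.

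Figure 1 shows the main procedure. It takes a nonnegative vector $x$, which should be thought of as a fractional guess of an optimal solution. It returns a feasible edge set for every $x$. We first bound the weight of this set and then explain how to find a good $x$.

> **Input:** $G$, $w$, and a rational vector $x\ge0$.
> **Output:** a feasible edge set $F_x$.
>
> 1. Make each node an active cluster consisting of one block, its root. Set $T=A=\emptyset$ and $y=0$.
> 2. While there is an active cluster, perform the first applicable step.
>    - **(a) Merge.** If a tight edge joins an active cluster $S_1$ to another current cluster $S_2$, add it to $T$. Replace $S_1,S_2$ by the active cluster $S_1\cup S_2$. If $S_2$ was active, unite the two roots. Otherwise keep the root of $S_1$. Keep all other blocks.
>    - **(b) Retire.** If an active cluster $S$ is light and $z(S)\ge f(S)/2$, add $A_S$ to $A$ and unite the blocks that $A_S$ reaches. Declare $S$ retired.
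>    - **(c) Grow.** Raise $y_S$ at unit rate for all active clusters $S$ until (a) or (b) applies.
> 3. Let $T'$ be the union, over all retired clusters $D$, of the paths in $T$ between nodes of $R(D)$. Return $F_x=T'\cup A$.
>
> **Fig. 1.** The procedure for a fixed vector $x$.

*Growing clusters.* The procedure maintains a partition of $V$ into *current clusters*, each of which is either *active* or *retired*. By a *cluster* we mean any set that is current at some time. Any two clusters are disjoint or nested. A retired cluster is still called retired after it has been absorbed into a larger, active cluster.

Each cluster $S$ has a variable $y_S\ge0$. The procedure maintains
$$\sum_{S:\,e\in\delta(S)}y_S\le w(e)\qquad\text{for all }e\in E, \tag{1}$$
and an edge is *tight* if equality holds. The set $T$ is a forest, and each cluster induces a subtree of it.

Every current cluster is partitioned into blocks, and blocks change only by being united. An active cluster has one root, and its other blocks are feasible. When a cluster retires, all its blocks become feasible. The root $R(S)$ with which $S$ is created consists of the nodes of $S$ that lie in no retired cluster properly contained in $S$. These properties follow by induction over the steps.

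When a cluster $S$ is created, we run the subroutine on its blocks. Let $A_S$ be the completion returned and let $f(S)=w(A_S)$. If no completion exists, put $f(S)=\infty$. The blocks of $S$ do not change while $S$ is active.

A cluster $S$ is *light* if $x(\delta(S))\le1/3$ and *heavy* otherwise. Its *savings* $z(S)$ are the sum of $y_{S'}$ over all light clusters $S'\subseteq S$ that lie in no retired cluster properly contained in $S$.

Step (c) always ends. If an active cluster differs from $V$, an edge leaving it eventually becomes tight. The cluster $V$ is light and has the completion $E$, so it eventually retires.

There are at most $n-1$ merges and $2n-1$ retirements, and hence fewer than $3n$ growth steps. The duration of a growth step is an integer combination of integers and earlier durations, possibly divided by two. Thus every $y_S$ is a multiple of $2^{-3n}$, and it is at most $w(E)$. The procedure therefore runs in polynomial time with at most $2n-1$ subroutine calls.

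From now on, $y$ and $z$ denote the final values. At the end, every cluster $S$ is contained in a retired cluster. Let $D(S)$ be the smallest one, which may be $S$ itself. Then
$$z(S)=\sum\{\,y_{S'} : S'\subseteq S,\ S'\text{ light},\ D(S')=D(S)\,\}. \tag{2}$$
A light cluster grows only while step (b) does not apply to it. Hence
$$z(S)\le f(S)/2\qquad\text{if $S$ is light and }y_S>0. \tag{3}$$

*Connecting the roots.* The bound on $T'$ in the next lemma is the degree argument of [1, 8].

**Lemma 1.** *The set $F_x$ is feasible, and*
$$w(F_x)\le 2\sum_{S\text{ heavy}}y_S+4\sum_{S\text{ light}}y_S .$$

*Proof.* When a cluster $D$ retires, its new block consists of $R(D)$ and blocks formed at earlier retirements, joined by edges of $A_D$. The nodes of $R(D)$ are connected in $T'$. By induction, every block formed at a retirement lies in one component of $F_x$. The final blocks are of this kind, are feasible, and partition $V$. So every component of $F_x$ is a disjoint union of feasible sets and is feasible.

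By step (b) and (2),
$$w(A)\le\sum_{D\text{ retired}}2z(D)=2\sum_{S\text{ light}}y_S .$$

It remains to prove $w(T')\le2\sum_S y_S$. Since all edges of $T'$ are tight,
$$w(T')=\sum_S y_S\,|T'\cap\delta(S)|.$$
Fix a growth step and contract the clusters that are current during it. The edges of the final set $T'$ between these clusters form a forest.

No retired current cluster $D$ is a leaf of this forest. To see this, let $e\in T'\cap\delta(D)$. Then $e$ lies on a path of $T$ between two nodes of some $R(D')$, where $D'$ is retired by the end of the procedure. The set $R(D')$ is contained in $D$ if $D'\subseteq D$, and it is disjoint from $D$ otherwise. The first case is impossible, because $D$ induces a subtree of $T$. In the second case the path contains another edge of $\delta(D)$.

The nonisolated nodes of a forest have average degree less than two. Since the nonisolated retired clusters have degree at least two, the degrees of the active clusters sum to at most twice their number. Multiplying by the duration of the step and summing over all growth steps proves the bound. ∎

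We associate with this run the affine function
$$\varphi_x(\xi)=\sum_{e\in E}w(e)\xi_e+\sum_{S\text{ light}}y_S\Bigl(1-\xi(\delta(S))-\xi(\delta(D(S)))\Bigr),\qquad \xi\in\mathbb R^E .$$
The clusters, their classification as light or heavy, and the values $y_S$ are those of the run on $x$. Only $\xi$ varies.

**Lemma 2.** *We have $w(F_x)\le6\,\varphi_x(x)$.*

*Proof.* By (1) and $x\ge0$, we have $\sum_e w(e)x_e\ge\sum_S y_S\,x(\delta(S))$. Every retired cluster is light. Therefore
$$\begin{aligned}
\varphi_x(x)&\ge\sum_{S\text{ heavy}}y_S\,x(\delta(S))+\sum_{S\text{ light}}y_S\bigl(1-x(\delta(D(S)))\bigr)\\
&\ge\frac13\sum_{S\text{ heavy}}y_S+\frac23\sum_{S\text{ light}}y_S .
\end{aligned}$$
Now apply Lemma 1. ∎

*Comparison with an optimal solution.* We treat forests and cycle covers together. For $\lambda\in\{1,2\}$, a *$\lambda$-solution* is a feasible multiset $H$ of edges that contains each edge at most $\lambda$ times, and such that every node set is left either by no edge of $H$ or by at least $\lambda$ edges. A feasible forest is a 1-solution. A cycle cover whose cycles have feasible node sets is a 2-solution.

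Fix a $\lambda$-solution $H$, and let $x^*\in[0,1]^E$ be its multiplicity vector divided by $\lambda$. Call a node set *closed* if no edge of $H$ leaves it. A closed set is a union of components of $H$ and is thus feasible. A set $S$ that is not closed satisfies $x^*(\delta(S))\ge1$.

For a closed cluster $S$, let $U(S)$ be obtained from $S$ by removing all closed retired clusters properly contained in $S$. The next lemma says that the edges of $H$ inside these removed clusters are not needed to repair $S$.

**Lemma 3.** *Every closed cluster $S$ satisfies $f(S)\le\beta\,w(H[U(S)])$.*

*Proof.* Let $D_1,\dots,D_m$ be the maximal closed retired clusters properly contained in $S$. Together with $U=U(S)$, they partition $S$. In particular, $U$ is closed. Consider the blocks of $S$ at its creation, and let $X$ be the union of those reached by $H[U]$. It suffices to show that $X$ is feasible.

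An edge of $H$ with one end in $X\cap U$ has its other end in $U$. So it belongs to $H[U]$, and its other end also lies in $X$. Hence $X\cap U$ is closed and therefore feasible.

Each $D_i$ retired before $S$ was created, and it was then partitioned into feasible blocks. Each of these blocks is contained in a block of $S$. Thus $X\cap D_i$ is a union of some of them, and it is feasible.

So $X$ is the disjoint union of the feasible sets $X\cap U,\ X\cap D_1,\dots,X\cap D_m$. ∎

**Lemma 4.** *For every rational $x\ge0$, we have $\varphi_x(x^*)\le(1/\lambda+\beta/2)\,w(H)$.*

*Proof.* The first sum in $\varphi_x(x^*)$ equals $w(H)/\lambda$. In the second sum, the coefficient of $y_S$ is one if both $S$ and $D(S)$ are closed, and it is at most zero otherwise. Let $\mathcal G$ be the set of light clusters $S$ with $y_S>0$ for which both are closed. We must show that $\sum_{S\in\mathcal G}y_S\le\beta\,w(H)/2$.

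Group the members of $\mathcal G$ by the value of $D(S)$, and let $\mathcal M$ consist of the maximal members of each group. By (2), (3), and Lemma 3,
$$\sum_{S\in\mathcal G}y_S\le\sum_{S\in\mathcal M}z(S)\le\frac12\sum_{S\in\mathcal M}f(S)\le\frac\beta2\sum_{S\in\mathcal M}w(H[U(S)]).$$

We finish by showing that the sets $U(S)$ with $S\in\mathcal M$ are pairwise disjoint. This is clear for disjoint clusters. So let $S\subsetneq S'$ be members of $\mathcal M$. By maximality, $D(S)\ne D(S')$.

The clusters $D(S)$ and $S'$ both contain $S$, so they are nested. If $S'\subseteq D(S)$ held, then $D(S)$ would also be the smallest retired cluster containing $S'$. Hence $D(S)\subsetneq S'$. Since $D(S)$ is closed and retired, it is disjoint from $U(S')$. But it contains $U(S)$. ∎

*Finding the vector.* Lemma 2 bounds the weight of $F_x$ by $6\varphi_x(x)$, and Lemma 4 says that $\varphi_x(x^*)$ is small. If $F_x$ is too heavy, then $\varphi_x$ therefore separates $x$ from the unknown vector $x^*$.

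We use the central-cut ellipsoid method [10, Sect. 3.2] in the following form. It is given a ball in $\mathbb R^E$ and a rational number $\nu>0$. It queries a sequence of rational points $x$, and for each it receives a nonzero rational vector $a_x$. The number and encoding lengths of the queries are polynomial in $|E|$ and the encoding lengths of the ball and $\nu$, and the method runs in polynomial time. Any convex subset $K$ of the ball that satisfies $a_x\cdot\xi\le a_x\cdot x$ for all $\xi\in K$ and all queries $x$ has volume at most $\nu$.

**Theorem 1.** *Let $\mathcal F$ be additive. Given a factor $\beta$ approximation algorithm for the completion problem, one can compute a feasible forest $F$ such that*
$$w(F)\le(6/\lambda+3\beta)\,w(H)$$
*for every $\lambda\in\{1,2\}$ and every $\lambda$-solution $H$. The computation takes deterministic polynomial time and polynomially many calls to that algorithm. In particular, it approximates Min-$\mathcal F$-Forest within a factor of $6+3\beta$.*

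*Proof.* Let $q$ be the denominator of $\beta$, and put
$$\eta=\frac1{6q\,(1+w(E))}.$$
Run the ellipsoid method on the ball of radius $2|E|$ around the origin with $\nu=\eta^{|E|}/2$. Answer a query $x$ as follows.

- If $x_e<0$ for some edge $e$, return the negative of the unit vector of $e$.
- Otherwise compute $F_x$ and $\varphi_x$, and return the gradient of $\varphi_x$. If this gradient is zero, stop the method.

Output a spanning forest of the lightest $F_x$ found.

Fix a $\lambda$-solution $H$ and let $M=(6/\lambda+3\beta)\,w(H)$. Suppose that no set $F_x$ of weight at most $M$ is found. Since $qM$ is an integer, every set found has weight at least $M+1/q$.

The box $K=x^*+[0,\eta]^E$ lies in the ball. Let $\xi\in K$, and let $x\ge0$ be a query. The second sum in the definition of $\varphi_x$ is nonincreasing in each coordinate. Lemmas 4 and 2 thus give
$$\varphi_x(\xi)\le\varphi_x(x^*)+\eta\,w(E)<\frac M6+\frac1{6q}\le\frac{w(F_x)}6\le\varphi_x(x).$$
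So the gradient $a_x$ is nonzero, and $a_x\cdot\xi\le a_x\cdot x$. This inequality also holds for queries with a negative coordinate, because $\xi\ge0$. Hence the method runs to its end, and $K$ has volume at most $\nu$. But its volume is $2\nu$, a contradiction. ∎

## 3 Approximation algorithms for cycle covers

In this section, the graph is complete and its weights satisfy the triangle inequality. We use the additive family
$$\mathcal F_L=\{X\subseteq V:|X|\in\langle L\rangle\}.$$

Let $k=\min L$ and $g=\gcd L$. All sufficiently large multiples of $g$ belong to $\langle L\rangle$. Let $c$ be the least nonnegative integer such that this holds for all multiples of $g$ that are at least $c$. Put $t=\lceil c/k\rceil$.

As in [16], the algorithm needs to know only a finite part of $L$. From every residue class modulo $k$ that meets $L$, take the smallest element of $L$ in that class. These at most $k$ numbers generate $\langle L\rangle$. For fixed $L$, they are built into the algorithm, so $L$ need not be decidable.

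*From forests to cycles.* The following conversion is that of [8, 16].

**Lemma 5.** *A polynomial time factor $\beta$ approximation algorithm for the completion problem of $\mathcal F_L$ yields a polynomial time factor $12+12\beta$ approximation algorithm for Min-$L$-UCC.*

*Proof.* An optimal $L$-cycle cover $C^*$ is a 2-solution. By Theorem 1, we can compute a feasible forest $F$ with $w(F)\le(3+3\beta)\,w(C^*)$.

Traverse each tree of $F$ and skip repeated nodes. This gives a path through its nodes of at most twice its weight. By dynamic programming, write the number of these nodes as a sum of elements of $L$. Cut the path into consecutive pieces with these numbers of nodes, and close each piece into a cycle. By the triangle inequality, closing a piece at most doubles its weight. The resulting cover has weight at most $4w(F)$. ∎

*Optimal completions.* For fixed $L$, a completion needs only a bounded number of blocks.

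**Lemma 6.** *The completion problem for $\mathcal F_L$ can be solved exactly in time $2^{O(t)}$ times a polynomial in the input length.*

*Proof.* Contract every block, and let the *size* of a contracted node be the cardinality of its block. Every nonroot size is at least $k$ and divisible by $g$. If the size of the root is not divisible by $g$, no completion exists.

Otherwise, any tree that contains the root and $t$ further nodes has a total size that is at least $c$ and divisible by $g$. Such a tree is a completion. An optimal completion can be taken to be a tree containing the root, and by deleting leaves we may assume that it has at most $t+1$ nodes.

We find it by color coding. By Alon, Yuster, and Zwick [3], we can construct within the claimed time $2^{O(t)}\log n$ colorings with $t+1$ colors such that every set of at most $t+1$ nodes gets distinct colors in one of them.

Fix a coloring. Let $P(v,C,s)$ be the least weight of a tree that contains $v$, has total size $s\le n$, and consists of exactly one node of each color in $C$. The values with $|C|=1$ are immediate. For $|C|>1$, deleting an edge at $v$ gives
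$$P(v,C,s)=\min\bigl\{P(v,C',s')+P(u,C\setminus C',s-s')+w(e)\bigr\}.$$
The minimum ranges over all edges $e=\{u,v\}$ of the contracted graph, all nonempty $C'\subsetneq C$, and all $0<s'<s$. The two trees in each term are disjoint because their colors are. We return the best tree found with $v$ equal to the root and $s\in\langle L\rangle$, or report that there is none. ∎

Lemmas 5 and 6 with $\beta=1$ prove Manthey's conjecture.

**Theorem 2.** *For every fixed nonempty $L\subseteq\{2,3,\dots\}$, there is a deterministic factor 24 approximation algorithm for Min-$L$-UCC. Its running time is $2^{O(t)}$ times a polynomial in the input length whose degree is independent of $L$.* ∎

Symmetrizing the weights as in [16] gives a bound for directed graphs.

**Corollary 1.** *For every fixed $L$, there is a polynomial time factor $12n$ approximation algorithm for Min-$L$-DCC.*

*Proof.* Put $w'(\{u,v\})=w(u,v)+w(v,u)$. These weights satisfy the triangle inequality. If $(u,v)$ lies on a directed cycle $Z$, then $w'(\{u,v\})\le w(Z)$. So the undirected optimum is at most $n$ times the directed one. Apply Theorem 2 and orient each cycle in its cheaper direction. The directed weight is then at most half of the weight under $w'$. ∎

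*Restrictions given in the input.* The number $t$ can be large if $L$ is part of the input. In that case we compute completions with the factor 2 algorithm for the quota problem from Section 1.1.

**Theorem 3.** *Suppose that $L\subseteq\{2,\dots,n\}$ is part of the input, and that exactly $r$ of its elements are not sums of smaller elements of $L$. Then Min-$L$-UCC can be approximated within a factor of $12+24r$ in polynomial time.*

*Proof.* Let $\ell_1,\dots,\ell_r$ be these elements. They generate $\langle L\rangle$. By Lemma 5, it suffices to achieve $\beta=2r$.

Consider a completion instance with root $R$. For each other block $B$, fix nonnegative integers $\pi_i(B)$ with $|B|=\sum_i\pi_i(B)\ell_i$, and put $\pi_i(R)=0$. For every $i$ and every attainable quota $Q\le n$, compute a factor 2 approximate quota tree $T_{i,Q}$ for the prizes $\pi_i$ in the contracted graph.

By dynamic programming over $i$ and the partial sums, choose quotas $Q_1,\dots,Q_r$ that minimize $\sum_i w(T_{i,Q_i})$ subject to
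$$|R|+\sum_iQ_i\ell_i\in\langle L\rangle\cap[0,n].$$
Return the union of the chosen trees. For each $i$, it collects at least $Q_i$ of the prizes $\pi_i$. So the total size of the reached blocks exceeds $|R|+\sum_iQ_i\ell_i$ by an element of $\langle L\rangle$, and the union is a completion.

If a completion exists, the prizes collected by an optimal one form an admissible choice of quotas. For that choice, each of the $r$ trees has at most twice the optimal weight. ∎

The next theorem concerns covers without short cycles, where the meaning of "short" may vary from node to node.

**Theorem 4.** *Let every node $v$ of a complete undirected metric graph have a number $k_v\in\{3,\dots,n\}$, given in the input. A lightest cycle cover in which each $v$ lies on a cycle of length at least $k_v$ can be approximated within a factor of 18 in polynomial time.*

*Proof.* Call $X$ feasible if $|X|\ge k_v$ for all $v\in X$. This family is additive. In a completion instance, every node outside the root $R$ is already satisfied by its own block. So an edge set is a completion exactly if the reached blocks have total size at least $\max_{v\in R}k_v$. This is a quota problem, and we get $\beta=2$.

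Theorem 1 with $\lambda=2$ gives a feasible forest of at most nine times the weight of an optimal cover. Replacing each tree by one cycle through its nodes at most doubles the weight. ∎

## 4 Approximation algorithms for point-to-point connection

Let $G$ be a connected graph with nonnegative integer edge weights. The triangle inequality is not needed here. We allow $d$ commodities, so every node $v$ has a charge $b(v)\in\mathbb Z^d$. We seek a lightest forest in which the total charge of each component is nonnegative in every coordinate. We assume $\sum_v b(v)\ge0$, since otherwise there is no solution. The case $d=1$ is generalized point-to-point connection.

**Theorem 5.** *If all charges are polynomially bounded in absolute value, there is a polynomial time factor $6+6d$ approximation algorithm for point-to-point connection with $d$ commodities. In particular, the ratio is 12 for one commodity.*

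*Proof.* The sets of nonnegative total charge form an additive family. In a completion instance, all nonroot blocks have nonnegative charge.

For each coordinate in which the root has a deficit, solve a quota problem in the contracted graph. The quota is the deficit, and the prizes are the charges of the nonroot blocks in that coordinate. If some quota is unattainable, no completion exists. Otherwise the union of the trees is a completion, because reaching further blocks never decreases a coordinate.

An optimal completion meets all quotas at once, so each tree has at most twice its weight. Thus $\beta=2d$, and Theorem 1 applies. ∎

The bound on the charges is used only by the quota algorithm. For charges given in binary, the same proof turns any polynomial time factor $\gamma$ approximation for the quota problem into a factor $6+3d\gamma$ approximation.

## 5 Conclusions and open problems

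Closure under disjoint unions suffices to reduce a constrained forest problem to the repair of a single component, at the loss of a constant factor. As a consequence, Min-$L$-UCC has approximation ratio 24 for every fixed $L$. With Manthey's lower bound [16], the best ratio that holds for all $L$ lies between 2 and 24.

Our factor 24 algorithm takes time exponential in $t$, so it is not polynomial when $L$ is part of the input. Whether an absolute constant can be achieved in that setting remains open. By Lemma 5, it would suffice to find one for the completion problem.

It would also be interesting to replace the ellipsoid method by a combinatorial rule and to lower the factor $6+3\beta$.
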